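# Normal forms of critical points and KL property of exponent 3/4 along the regularization path of squared F-norm regularized factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known results on the KL property of the squared F-norm regularized factorized least squares loss exclude certain values of the regularization parameter $\lambda$. We determine what happens at these values. For every sampling operator, every factor width and almost every observation, we prove that at all $\lambda>0$ each critical point has one of the normal forms $0$, $t^3$, $st^2$, $\pm q(v)^2$, $st^2+tq(v)$, where $q$ is a quadratic form. None of these can be omitted. Consequently, the least KL exponent is always $1/2$, $2/3$ or $3/4$, and for a nonzero operator its maximum along the regularization path is exactly $3/4$. We deduce a Hölderian error bound and an $O(k^{-2})$ rate for alternating minimization, both valid when $\lambda$ is chosen from the data. Without noise no such bound exists: three measurements can bring the exponent at a global minimizer arbitrarily close to $1$.

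## 1 Introduction

Let $\mathcal A:\mathbb R^{n\times m}\to\mathbb R^p$ be a linear sampling operator, and let $y=\mathcal A(M^*)+\omega$ be a noisy observation of a low-rank matrix $M^*$. A standard estimator of $M^*$ solves

$$\min_{X\in\mathbb R^{n\times m}}\Big\{\Psi_\lambda(X):=\tfrac12\|\mathcal A(X)-y\|^2+\lambda\|X\|_*\Big\}.\tag{1}$$

On large instances one avoids singular value decompositions by solving instead (see, e.g., [13])

$$\min_{U\in\mathbb R^{n\times r},\,V\in\mathbb R^{m\times r}}\Big\{\Phi_\lambda(U,V):=\tfrac12\|\mathcal A(UV^{\mathsf T})-y\|^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)\Big\}.\tag{2}$$

One body of work on (2) uses restricted isometry type assumptions to show that second-order critical points are optimal or close to $M^*$ [16, 17, 20]. Another studies the Kurdyka–Łojasiewicz (KL) exponent, which controls the speed of descent methods. Tao, Pan and Bi [20], extending a noiseless result of [21], obtained the exponent $1/2$ at global minimizers under full sampling. They assume $r={\rm rank}(M^*)$ and a singular value gap, and require $\lambda$ to differ from the leading singular values of the data. Under partial sampling they obtained it at critical points satisfying a calmness condition; see [5] for a Schatten-$q$ counterpart. For full sampling and $r\ge\min(n,m)$, Chen, Jiang and Wang [4] showed that a Lipschitzian error bound holds at all critical points exactly when $\lambda$ is not a singular value of the data.

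Larger exponents have been computed for related models. For $\lambda=0$, Josz and Ouyang [15] found $1/2$ and $3/4$ at global minimizers of matrix factorization and of noiseless sensing with restricted isometry, and deep versions are treated in [8]. Ouyang et al. [19] found the same two values at second-order critical points of the Hadamard parametrization of the lasso, whose regularizer is polyhedral. For factorized semidefinite programs, Ding [6] related the order of growth to the singularity degree. Genericity results such as [7, 14] and [15, Proposition 3.4] show that, for a fixed model, almost all data avoid degeneracy.

This leaves the following question. *How degenerate can $\Phi_\lambda$ be at the values of $\lambda$ where the exponent $1/2$ fails?* Noise moves these values but does not remove them. Natural tuning rules also select them: an example is $\lambda=\|\mathcal A^*(y)\|$, the usual starting point of a regularization path. The classical description of generic one-parameter families of functions [1] does not apply, because $\mathcal A$ is fixed and arbitrary and only the $p$ entries of $y$ are perturbed.

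We show that the answer is given by one list, independent of $\mathcal A,n,m,r$ and $p$. For almost every $y$, at every $\lambda>0$ and every critical point, $\Phi_\lambda$ is in suitable coordinates the sum of a constant, a nondegenerate quadratic form and one of five types of polynomials in the remaining variables (Theorem 3.2). Every type occurs for an open set of observations. We then obtain the exact KL exponents, an error bound and quartic growth (Theorem 4.1), and convergence rates (Corollary 5.1). No restricted isometry, rank, uniqueness or strict complementarity assumption is used. We are not aware of an earlier dimension-free bound on the KL exponent of (2) that covers all $\lambda$ under general sampling. Example 4.1 shows that the genericity of $y$ cannot be dropped.

**Notation:** We write $w=(U,V)$ and use Euclidean norms, except that $\|\mathcal A^*(y)\|$ is the spectral norm. The derivative of a map $P$ is $P'$, the third derivative of a function $F$ is the trilinear form $D^3F$, and ${\rm crit}\,F$ is its critical set. A critical point of a map is a point where its derivative is not surjective. Coordinates are local and real analytic. Quadratic forms and maps are homogeneous. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. A set of negative dimension is empty.

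## 2 Preliminaries

### 2.1 Core of a critical point and KL property

Let $F$ be analytic near a critical point $\bar x$. By the splitting lemma [1], there are coordinates $(a,b)$ centered at $\bar x$ in which

$$F=F(\bar x)+G(a)+\kappa(b),\tag{3}$$

where $\kappa$ is a nondegenerate quadratic form and $G(a)=O(\|a\|^3)$. We call $G$ the *core* of $F$ at $\bar x$; it is also known as the residual part. A zero core means that $F$ is Morse–Bott at $\bar x$. When we give a formula for a core, we allow further variables that do not appear in the formula. The next lemma is classical, and a proof is given in Appendix A.

**Lemma 2.1.** (i) The core is unique up to a change of coordinates.

(ii) Let $(a,b)$ be any coordinates in which $\nabla^2_{bb}F(\bar x)$ is nonsingular. Let $b(a)$ be the local solution of $\nabla_bF=0$, and put $\iota(a)=(a,b(a))$. Then $F$ and $F\circ\iota$ have the same core. At the critical point, $\iota'$ maps $\ker\nabla^2(F\circ\iota)$ isomorphically onto $\ker\nabla^2F$ and identifies the restrictions of the third derivatives to these kernels. The same holds when $\iota$ is a change of coordinates.

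We refer to the passage from $F$ to $F\circ\iota$ as *eliminating* $b$.

**Definition 2.1.** The function $F$ has the KL property of exponent $\theta$ at $\bar x$ if $|F(x)-F(\bar x)|^\theta\lesssim\|\nabla F(x)\|$ near $\bar x$.

This two-sided inequality implies the one-sided version used in [20], and the two agree at local minimizers. It does not depend on the coordinates. The following observation is known (cf. [9]).

**Lemma 2.2.** If the core is zero, then $F$ has exponent $1/2$. If the core vanishes to finite order $j\ge3$, then $F$ has no exponent below $1-1/j$.

**Proof:** The first claim is immediate from (3). For the second, take $b=0$ and $a=\tau a_0$, where the leading term of $G$ is nonzero at $a_0$. Then $|F-F(\bar x)|\asymp|\tau|^j$ and $\|\nabla F\|\lesssim|\tau|^{j-1}$. $\Box$

### 2.2 Semialgebraic sets

We use the following standard facts [3, Chapters 2 and 9].

- **(S1)** A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic set can be partitioned into finitely many semialgebraic analytic manifolds, called strata, compatibly with finitely many given semialgebraic subsets.
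- **(S2)** If $\phi$ is a semialgebraic map on $A$, then $\dim\phi(A)\le\dim A$. If its nonempty fibers have dimension at most $j$, then $\dim A\le\dim\phi(A)+j$, with equality if they all have dimension $j$. Taking the closure preserves dimension.
- **(S3)** For an analytic semialgebraic map on a stratum, the image of the set where the derivative has rank at most $j$ has dimension at most $j$. In particular, a polynomial has finitely many critical values.

### 2.3 Properties of critical points

Let $S$ be a linear map from $\mathbb R^p$ to the symmetric operators on a Euclidean space, and let $\Xi_0$ be a symmetric operator on that space. Define $\Xi$ and a quadratic map $Q$ by

$$\Xi(z):=\Xi_0-S(z),\qquad\langle z,Q(w)\rangle=\tfrac12\langle w,S(z)w\rangle .$$

For $\mu\in\{0,1\}$ and $y\in\mathbb R^p$, put

$$L_y(z,w):=\tfrac12\langle w,\Xi(z)w\rangle+g_y(z),\qquad g_y(z):=\langle y,z\rangle-\tfrac\mu2\|z\|^2.\tag{4}$$

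The critical points of $L_y$ are the solutions of

$$\Xi(z)w=0,\qquad y=\mu z+Q(w).\tag{5}$$

Problem (2) with $\lambda=1$ corresponds to $\mu=1$, $\Xi_0=I$ and $S(z)w=(\mathcal A^*(z)V,\mathcal A^*(z)^{\mathsf T}U)$. Then $Q(w)=\mathcal A(UV^{\mathsf T})$ and

$$L_y(z,w)=\Phi_1(w)-\tfrac12\|z-y+Q(w)\|^2.\tag{6}$$

Thus the critical points of $\Phi_1$ and $L_y$ correspond, and they have the same cores by Lemma 2.1. The case $\mu=0$ is needed for Lemma 3.3.

We shall twice use the following fact about a smooth curve $H(\tau)$ of symmetric operators:

$$\text{if }H(\tau)\text{ has constant rank, then }\langle k,H'(0)k\rangle=0\text{ for all }k\in\ker H(0).\tag{7}$$

To see this, extend $k$ to a smooth curve with $H(\tau)k(\tau)=0$, differentiate, and take the inner product with $k$.

Fix a partition of $\mathbb R^p$ into strata on each of which $\Xi$ has constant rank. For $z$ in a stratum $Z$, let $T_z$ and $N_z$ be the tangent and normal spaces of $Z$, and let $E_z=\ker\Xi(z)$. By (7), $Q$ restricts to a quadratic map

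$$Q_z:E_z\to N_z .$$

If $\nu\in N_z$, then $z$ is a critical point of $g_{\mu z+\nu}|_Z$. Put $\pi_0(z,\nu)=\mu z+\nu$, and define the semialgebraic sets

$$\mathcal C:=\{(z,\nu)\mid \nu\text{ is a critical value of }Q_z\},$$

$$\mathcal F:=\{(z,\nu)\mid \nu\in N_z\text{ and the Hessian of }g_{\mu z+\nu}|_Z\text{ at }z\text{ is singular}\}.$$

For $\mu=1$, the set $\mathcal F$ describes the focal points of the strata in the sense of [18, §6].

**Lemma 2.3.** It holds that $\dim\mathcal C\le p-1$ and $\dim\pi_0(\mathcal F)\le p-1$. If $\mu=1$, then $\dim(\mathcal C\cap\mathcal F)\le p-2$.

**Proof:** By (S3), the fiber of $\mathcal C$ over $z\in Z$ has dimension at most $p-\dim Z-1$. So (S2) gives the first bound.

Let $z=\psi(x)$ parametrize $Z$. On the normal bundle of $Z$ we have $\nabla(g_y\circ\psi)(x)=0$ with $y=\pi_0(z,\nu)$. Differentiation gives

$$\nabla^2(g_y\circ\psi)\dot x+(\psi')^{\mathsf T}\dot y=0.$$

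If this Hessian has a null vector $k\neq0$, then every such $\dot y$ is orthogonal to $\psi'k\ne0$. Hence $\mathcal F$ consists of critical points of $\pi_0$ on the normal bundles, and (S3) gives the second bound.

For $\mu=1$, the Hessian is $-(\psi')^{\mathsf T}\psi'+\langle\nu,\psi''\rangle$. Its determinant is a polynomial in $\nu$ that is nonzero at $\nu=0$. Thus, for each $(z,\nu)$, only finitely many $\rho>0$ satisfy $(z,\nu/\rho)\in\mathcal F$. On the other hand, $\mathcal C$ is invariant under positive scaling of $\nu$, since $Q_z$ is homogeneous. So $(z,\nu,\rho)\mapsto(z,\rho\nu)$ maps $(\mathcal C\cap\mathcal F)\times(0,\infty)$ into $\mathcal C$ with finite fibers. The last bound follows from (S2). $\Box$

## 3 Normal forms of critical points

We first write $L_y$ in coordinates adapted to a stratum.

**Lemma 3.1.** Let $(\bar z,\bar w)$ be a critical point of $L_y$. Let $\psi$ parametrize the stratum $Z$ near $\bar z=\psi(0)$, and let $\xi_1,\dots,\xi_d$ be a basis of $N_{\bar z}$. Write $z=\psi(x)+\sum_i\zeta_i\xi_i$, and $w=e+e^\perp$ with $e\in E_{\bar z}$ and $e^\perp\in E_{\bar z}^\perp$. Eliminating $e^\perp$ from $L_y$ gives

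$$\widetilde L=\gamma(x)+\sum_{i=1}^d\zeta_iu_i(x,\zeta,e),\qquad u_i(0,0,e)=\langle\xi_i,Q(\bar w)-Q(e)\rangle,\tag{8}$$

where $\gamma=g_y\circ\psi$ and the $u_i$ are analytic.

**Proof:** Write $\Xi(z)$ in blocks relative to $E_{\bar z}\oplus E_{\bar z}^\perp$. At $\bar z$, the blocks $\Xi_{11},\Xi_{12},\Xi_{21}$ vanish and $\Xi_{22}$ is invertible. Elimination gives

$$\widetilde L=\tfrac12\langle e,C(z)e\rangle+g_y(z),\qquad C=\Xi_{11}-\Xi_{12}\Xi_{22}^{-1}\Xi_{21}.$$

Since ${\rm rank}\,\Xi={\rm rank}\,\Xi_{22}+{\rm rank}\,C$ is constant on $Z$, we have $C=0$ on $Z$ near $\bar z$. Thus $\widetilde L-\gamma(x)$ vanishes at $\zeta=0$, which gives the first identity. Since $C'(\bar z)=\Xi_{11}'(\bar z)$, equation (5) yields $\nabla_z\widetilde L(\bar z,e)=Q(\bar w)-Q(e)$. This gives the second. $\Box$

**Lemma 3.2.** (i) If $Q_{\bar z}$ is a submersion at $\bar w$, then $\widetilde L=\gamma(x)+\langle\zeta,u\rangle$ in suitable coordinates $(x,\zeta,u,v)$.

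(ii) The set $\Delta_1:=\pi_0(\mathcal C\cup\mathcal F)$ has dimension at most $p-1$. For $y\notin\Delta_1$, every critical point of $L_y$ has zero core.

**Proof:** (i) By (8), the $u_i$ vanish at the critical point and have independent derivatives in $e$. They can therefore replace $d$ of the coordinates of $e$.

(ii) The bound follows from Lemma 2.3. If $y\notin\Delta_1$, then $(\bar z,Q(\bar w))\notin\mathcal C\cup\mathcal F$ by (5). So part (i) applies and $\nabla^2\gamma(0)$ is nonsingular. $\Box$

As $\lambda$ varies, the rescaled observation $y/\lambda$ crosses $\Delta_1$. To describe the crossings, we need to know how an arbitrary quadratic map behaves over a typical critical value.

**Definition 3.1.** Let $P:E\to N$ be a quadratic map between Euclidean spaces with $d=\dim N\ge1$. A point $\bar e$ is a *generalized fold* of $P$ if, for some basis $\xi_1,\dots,\xi_d$ of $N$, the functions $P_i=\langle\xi_i,P\rangle$ satisfy:

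- (a) $\nabla P_1(\bar e),\dots,\nabla P_{d-1}(\bar e)$ are linearly independent;
- (b) the restriction of $P_d$ to $\{e\mid P_i(e)=P_i(\bar e),\ i<d\}$ has a critical point with zero core at $\bar e$.

By Lemma 2.2, a zero core is equivalent to the KL inequality of exponent $1/2$. Hence being a generalized fold is a first-order condition on $(E,N,P,\bar e)$. The following lemma is proved in Appendix B.

**Lemma 3.3.** The set of values $P(e)$, where $e$ is a critical point of $P$ that is not a generalized fold, has dimension at most $d-2$.

The next lemma controls the cubic terms. Its proof compares the scaling of $w$ with a motion that has the same first-order effect on $y$ but preserves the rank of the Hessian.

**Lemma 3.4.** Let $\mu=1$. There is a semialgebraic set $\Delta_0$ of dimension at most $p-2$ with the following property. Let $y\notin\Delta_0$, let $(z,w)$ be a critical point of $L_y$, and put

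$$K=\ker\nabla^2L_y(z,w),\qquad K_1=\{\eta\mid(\eta,h)\in K\text{ for some }h\}.$$

Then $\dim K_1\le1$. If $\dim K_1=1$, there is $k_0=(\eta_0,h_0)\in K$ with $\eta_0\in T_z$ such that

$$D^3L_y[k_0,k,k]=2\|\eta\|^2\quad\text{for all }k=(\eta,h)\in K.\tag{9}$$

**Proof:** The Hessian $H=\nabla^2L_y(z,w)$ does not depend on $y$. It is given by

$$H(\eta,h)=\big(-\eta-Q'(w)h,\ \ \Xi(z)h-S(\eta)w\big).\tag{10}$$

Partition $\{(z,w)\mid\Xi(z)w=0\}$ into strata $\Sigma$, on each of which $H$ has constant rank and $z$ stays in one stratum $Z$. Put $\pi(z,w)=z+Q(w)$. Let $\Delta_0$ be the union, over all $\Sigma$, of the images under $\pi$ of the points where $\pi|_\Sigma$ has rank at most $p-2$. By (S3), $\dim\Delta_0\le p-2$.

Let $(z,w)\in\Sigma$ with $\pi(z,w)=y\notin\Delta_0$, and let $T\Sigma$ be the tangent space at this point. Differentiating $\Xi(z)w=0$ along $\Sigma$ and using (10), we get

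$$H\sigma=(-\pi'\sigma,0)\quad(\sigma\in T\Sigma),\qquad H(0,w)=(-2Q(w),0).\tag{11}$$

The range of $H$ is orthogonal to $K$. Hence $\pi'(T\Sigma)\subseteq K_1^\perp$ and $Q(w)\in K_1^\perp$. Since $\dim\pi'(T\Sigma)\ge p-1$, it follows that $\dim K_1\le1$.

Suppose $\dim K_1=1$. Then $\pi'(T\Sigma)=K_1^\perp$, so some $\sigma\in T\Sigma$ satisfies $\pi'\sigma=2Q(w)$. Put $k_0=(0,w)-\sigma$. Its first component lies in $T_z$, and $k_0\in K$ by (11).

Fix $k=(\eta,h)\in K$. By (7), $D^3L_y[\sigma,k,k]=0$. Moreover,

$$\nabla^2L_y(z,\rho w)[k,k]=-\|\eta\|^2-2\rho\langle\eta,Q'(w)h\rangle+\langle h,\Xi(z)h\rangle .$$

By (10), $Q'(w)h=-\eta$. Differentiating in $\rho$ therefore gives $D^3L_y[(0,w),k,k]=2\|\eta\|^2$, which proves (9). $\Box$

We can now classify the critical points outside a set of codimension two.

**Theorem 3.1.** Let $\mu=1$. There is a semialgebraic set $\Delta_2\subset\mathbb R^p$ of dimension at most $p-2$ such that, for $y\notin\Delta_2$, the core of $L_y$ at each critical point is one of

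$$0,\qquad t^3,\qquad st^2,\qquad\pm q(v)^2,\qquad st^2+tq(v).\tag{12}$$

Here $s,t$ are scalar variables and $q$ is a nonzero quadratic form in further variables $v$.

**Proof:** Let $\mathcal C_2$ be the set of pairs $(z,Q(w))$ such that $w$ is a critical point of $Q_z$ but not a generalized fold. This set is semialgebraic, and $\dim\mathcal C_2\le p-2$ by Lemma 3.3 and (S2). By Lemmas 2.3 and 3.4, the set

$$\Delta_2:=\Delta_0\cup\pi_0(\mathcal C_2)\cup\pi_0(\mathcal C\cap\mathcal F)$$

has dimension at most $p-2$. Fix $y\notin\Delta_2$ and a critical point $(\bar z,\bar w)$. We use the notation of Lemmas 3.1 and 3.4.

**Step 1: the case where $Q_{\bar z}$ is a submersion at $\bar w$.** By Lemmas 3.2(i) and 2.1, the core is that of $\gamma$, and $K_1=\psi'(0)\ker\nabla^2\gamma(0)$. If $K_1=\{0\}$, the core is zero. Otherwise $\dim K_1=1$, so the core depends on a single variable $t$. Its cubic term is nonzero by (9). Hence it equals $t^3\chi(t)$ with $\chi(0)\ne0$, and the coordinate $t\chi(t)^{1/3}$ turns it into $t^3$.

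**Step 2: reduction when $\bar w$ is a critical point of $Q_{\bar z}$.** Now $(\bar z,Q(\bar w))\in\mathcal C$. Since $y\notin\Delta_2$, the matrix $\nabla^2\gamma(0)$ is nonsingular and $\bar w$ is a generalized fold of $Q_{\bar z}$. Apply Lemma 3.1 with the basis from Definition 3.1. Write $t=\zeta_d$, $\hat\zeta=(\zeta_i)_{i<d}$ and $\hat u=(u_i)_{i<d}$.

By condition (b), the manifold $\{e\mid\hat u(0,0,e)=0\}$ has coordinates $v$ centered at $\bar w$ in which $u_d(0,0,e)=q(v)$. Here $q$ is a quadratic form, possibly degenerate or zero. Extend $v$ analytically to a neighborhood of $\bar w$ in $E_{\bar z}$. By condition (a), $(x,\hat\zeta,\hat u,t,v)$ are coordinates. In them,

$$\widetilde L=\gamma(x)+\langle\hat\zeta,\hat u\rangle+tu_d,\qquad u_d=q(v)\ \text{ when }(x,\hat\zeta,\hat u,t)=0 .$$

The Hessian in $(x,\hat\zeta,\hat u)$ is nonsingular at the origin. Eliminating these variables gives a function $R(t,v)$. When $t=0$, their stationary value is $0$ for every $v$. Thus $R(0,v)=\gamma(0)$, and by stationarity $\partial_tR(0,v)=q(v)$. Therefore, for some analytic $\varphi$,

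$$R(t,v)=\gamma(0)+tq(v)+t^2\varphi(t,v).\tag{13}$$

**Step 3: the case $\varphi(0)\ne0$.** We can eliminate $t$. The stationarity equation is $q(v)+t(2\varphi+t\partial_t\varphi)=0$, so $t(v)=q(v)\beta(v)$ with $\beta$ analytic and $\beta(0)=-1/(2\varphi(0))$. Substitution gives

$$R(t(v),v)=\gamma(0)+\chi(v)q(v)^2,\qquad\chi(0)=-1/(4\varphi(0)).$$

In the coordinates $|\chi(v)|^{1/4}v$, the core is $\pm q(v)^2$. It is zero if $q=0$.

**Step 4: the case $\varphi(0)=0$.** Now $\nabla^2R(0)=0$. By Lemma 2.1(ii), the eliminations identify the space of vectors $(t,v)$ with $K$. They identify the cubic part of $R$, namely

$$R_3(t,v)=tq(v)+t^2\varphi'(0)(t,v),$$

with $\frac16D^3L_y[k,k,k]$. Under this identification, the $t$-component of $k=(\eta,h)$ is $\ell(\eta)$, where $\ell$ is the derivative at $\bar z$ of the coordinate function $\zeta_d(z)$. In particular $K_1\neq\{0\}$. Hence $\dim K_1=1$, and $\|\eta\|^2=\alpha t^2$ on $K$ for some $\alpha>0$.

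Since $\ell$ vanishes on $T_{\bar z}$, the vector $k_0$ of Lemma 3.4 corresponds to a vector $(0,v_0)$. By (9), the derivative of $R_3$ in this direction satisfies

$$t\,q'(v)v_0+t^2\varphi'(0)(0,v_0)=\alpha t^2\quad\text{for all }(t,v).$$

Thus $q'(v)v_0=0$ for all $v$, and $\varphi'(0)(0,v_0)\ne0$. Choose linear coordinates for $v$ with $v_0$ as first basis vector. Then $q$ does not involve the first coordinate, and we may replace that coordinate by $s=\varphi(t,v)$. By (13), the core is $st^2+tq(v)$, which is $st^2$ if $q=0$. $\Box$

**Theorem 3.2.** Fix any $\mathcal A$ and any $r\ge1$. There is an open semialgebraic set $\mathcal Y_r\subseteq\mathbb R^p$, whose complement has measure zero, such that for each $y\in\mathcal Y_r$:

(i) for every $\lambda>0$, the core of $\Phi_\lambda$ at every critical point belongs to the list (12);

(ii) for all but finitely many $\lambda>0$, all these cores are zero.

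**Proof:** Displaying the dependence on $y$, we have $\Phi_{\lambda}(\sqrt\lambda\,w;y)=\lambda^2\Phi_1(w;y/\lambda)$. By (6), Theorem 3.1 and Lemma 3.2(ii), it suffices to exclude the semialgebraic sets

$$B_2=\{y\mid y/\lambda\in\Delta_2\text{ for some }\lambda>0\},$$

$$B_1=\{y\mid y/\lambda\in\Delta_1\text{ for all }\lambda\text{ in some open interval of }(0,\infty)\}.$$

Here we use that an infinite semialgebraic subset of $\mathbb R$ contains an interval. The set $B_2$ is an image of $\Delta_2\times(0,\infty)$, so $\dim B_2\le p-1$. The set $\{(y,\lambda)\mid \lambda>0,\ y/\lambda\in\Delta_1\}$ has dimension at most $p$ and has one-dimensional fibers over $B_1$, so $\dim B_1\le p-1$. Take $\mathcal Y_r$ to be the complement of the closure of $B_1\cup B_2$. $\Box$

**Remark 3.1.** **(i)** If the noise $\omega$ has a density given $\mathcal A$ and $M^*$, then $y\in\bigcap_r\mathcal Y_r$ with probability one. On this event, $r$ and $\lambda$ may be chosen from the data in any way.

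**(ii)** The proof uses only that $Q$ is quadratic. It applies without change to the symmetric factorization $\mathcal A(UU^{\mathsf T})$ and to the Hadamard parametrization.

The next two examples show that each entry of (12) occurs, with any prescribed $q$, for an open set of $y$. Both have $r=1$, $p=2$ and symmetric $\mathcal A^*(z)$. With $a=(U+V)/\sqrt2$ and $b=(U-V)/\sqrt2$, we then have

$$L_y=\tfrac12\langle a,(I-\mathcal A^*(z))a\rangle+\tfrac12\langle b,(I+\mathcal A^*(z))b\rangle+g_y(z).$$

**Example 3.1.** Let $q$ be a quadratic form, possibly zero. For $a=(a_0,a_1,a_2,v)$, define $\mathcal A$ by

$$\langle a,\mathcal A^*(z)a\rangle=z_1\big(a_0^2+a_1^2+2a_2^2+\|v\|^2\big)+2(z_2-z_1)\big(a_1a_2-q(v)\big).$$

Take any $y$ with $y_1>\frac32y_2>0$, and let $\lambda=y_2$. After rescaling, $\lambda=1$ and $y=(1+\rho,1)$ with $\rho>1/2$. Near $z=(1,1)$ the matrix $I+\mathcal A^*(z)$ is positive definite, so eliminating $b$ sets $b=0$. Put

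$$\zeta=z_1-1,\qquad t=z_2-z_1,\qquad u=\rho-\zeta-t-\tfrac12\big(a_0^2+a_1^2+2a_2^2+\|v\|^2\big).$$

Up to a constant, the resulting function is

$$\zeta u-\tfrac12(a_2+ta_1)^2+\tfrac12(a_1^2-1)t^2+tq(v).$$

Consider the points with $\zeta=t=a_2=0$, $v=0$, $a_0>0$ and $a_0^2+a_1^2=2\rho$. They are critical, and near them $u$ and $a_2+ta_1$ can replace $a_0$ and $a_2$ as coordinates. The core is $q^2$ if $a_1^2<1$, it is $-q^2$ if $a_1^2>1$, and it is $st^2+tq$ if $a_1=1$.

**Example 3.2.** Let

$$\mathcal A^*(z)=\begin{pmatrix}z_1/3&z_2/\sqrt3\\ z_2/\sqrt3&z_1\end{pmatrix}.$$

On the curve $\psi(\tau)=(2+\cosh\tau,\sinh\tau)$, this matrix has the eigenvalues $1$ and $4z_1/3-1\ge3$. We may take the curve as a stratum, and then $E_z$ and $N_z$ are lines. On $E_z$ we have $\langle z,Q(w)\rangle=\frac12\|w\|^2$. So every $\nu\in N_z$ with $\langle z,\nu\rangle>0$ is attained by $Q_z$ at a point where it is a submersion.

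Fix $\tau_0>0$. Write $c_0=\cosh\tau_0$, $s_0=\sinh\tau_0$ and $z=\psi(\tau_0)$, and take $y=(2+2c_0^3,-2s_0^3)$. Then $\nu=y-z=(2c_0^2-1)(c_0,-s_0)$ lies in $N_z$ and $\langle z,\nu\rangle>0$. Up to a constant,

$$g_y(\psi(\tau))=2c_0^3\cosh\tau-2s_0^3\sinh\tau-\tfrac12\cosh2\tau .$$

Its first three derivatives at $\tau_0$ are $0$, $0$ and $-6s_0c_0$. By Lemma 3.2(i), the core is $t^3$. As $\tau_0$ varies, $y_2/y_1$ takes all values in $(-1,0)$. Thus every $y$ with $0<-y_2<y_1$ produces this core at some $\lambda$.

## 4 Error bound and KL property of exponent 3/4

We treat the noisy and the noiseless setting in turn.

### 4.1 Noisy setting

**Theorem 4.1.** Let $y\in\mathcal Y_r$ and fix any $\lambda>0$.

(i) The least KL exponent of $\Phi_\lambda$ at a critical point is determined by the core:

| Core | $0$ | $t^3$ | $st^2$ | $\pm q(v)^2$ | $st^2+tq(v)$ |
|---|---|---|---|---|---|
| Least exponent | $1/2$ | $2/3$ | $2/3$ | $3/4$ | $3/4$ |

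(ii) There is $c>0$ such that, for all $w$,

$${\rm dist}(w,{\rm crit}\,\Phi_\lambda)\le c\big(\|\nabla\Phi_\lambda(w)\|^{1/3}+\|\nabla\Phi_\lambda(w)\|\big).$$

(iii) At a local minimizer $\bar w$, the core is $0$ or $q(v)^2$, and for $w$ near $\bar w$,

$${\rm dist}\big(w,\{\Phi_\lambda=\Phi_\lambda(\bar w)\}\big)^4\lesssim\Phi_\lambda(w)-\Phi_\lambda(\bar w).$$

(iv) If $\lambda=\|\mathcal A^*(y)\|$, then the origin is a global minimizer with least exponent $3/4$, and the exponents $1/3$ and $4$ above cannot be improved.

**Proof:** **(i)** We work in the coordinates (3) near a critical point. Let $\varepsilon\le1$ be the norm of the gradient in these coordinates. Since $\|b\|\lesssim\varepsilon$ and $|\kappa(b)|\lesssim\varepsilon^2$, it suffices to estimate the core $G$. We may assume that $q(v)=\|v_+\|^2-\|v_-\|^2$ with $v=(v_+,v_-)$. Shrinking the longer block to the length of the shorter one shows that

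$${\rm dist}(v,q^{-1}(0))\le\big|\,\|v_+\|-\|v_-\|\,\big|\le|q(v)|^{1/2}\le\|v\|.\tag{14}$$

If $G=t^3$, then $t^2\le\varepsilon$. If $G=st^2$, then $t^2\le\varepsilon$ and $|st|\le\varepsilon$. In both cases $|G|\le\varepsilon^{3/2}$. If $G=\pm q^2$, then $\varepsilon\ge4|q|\|v\|\ge4|q|^{3/2}$, so $|G|\le\varepsilon^{4/3}$. By Lemma 2.2, these exponents are the least possible. If $G=0$, then $\kappa\ne0$ because $\Phi_\lambda$ is not constant, and the least exponent is $1/2$.

If $G=st^2+tq(v)$, then each of $t^2$, $|2st+q|$ and $2|t|\|v\|$ is at most $\varepsilon$. Hence

$$|q|^{3/2}\le|q|\|v\|\le|2st+q|\|v\|+2|s||t|\|v\|\lesssim\varepsilon,$$

$$2|G|\le|t||2st+q|+|t|\|v\||q|^{1/2}\lesssim\varepsilon^{4/3}.$$

For the lower bound, fix an arbitrarily small $s\neq0$ and a vector $v_1$ with $q(v_1)\ne0$. Take $b=0$, $v=\tau v_1$ and $t=-q(v)/(2s)$. As $\tau\to0$, we have $|G|\asymp\tau^4$ and $\varepsilon\lesssim|\tau|^3$.

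**(ii)** Whenever $t$ occurs in the core, we have shown that $|t|\le\varepsilon^{1/2}$. Whenever $q$ occurs, we have shown that $|q|^{1/2}\lesssim\varepsilon^{1/3}$. The points where these quantities and $b$ vanish are critical. By (14), the bound holds near each critical point, and hence on every compact set. Moreover,

$$\langle\nabla\Phi_\lambda(w),w\rangle=2\langle Q(w)-y,Q(w)\rangle+\lambda\|w\|^2\ge\lambda\|w\|^2-\tfrac12\|y\|^2 .$$

So $\|\nabla\Phi_\lambda(w)\|\ge\frac\lambda2\|w\|$ for large $w$. Since the origin is critical, the bound holds everywhere.

**(iii)** At a local minimizer, $\kappa$ is positive definite and $G\ge0$. This excludes $-q^2$ and the three cubic cores. The inequality then follows from (14).

**(iv)** The operator $\Xi_1=\lambda I-S(y)$ is positive semidefinite and singular, and

$$\Phi_\lambda(w)-\Phi_\lambda(0)=\tfrac12\langle w,\Xi_1w\rangle+\tfrac12\|Q(w)\|^2 .$$

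Since $\langle w,\Xi_1w\rangle=\lambda\|w\|^2-2\langle y,Q(w)\rangle$, the two terms vanish together only at $w=0$. Also $\langle\nabla\Phi_\lambda(w),w\rangle=\langle w,\Xi_1w\rangle+2\|Q(w)\|^2$, so the origin is the only critical point. For $0\ne w\in\ker\Xi_1$, we have $\Phi_\lambda(\tau w)-\Phi_\lambda(0)\asymp\tau^4$ and $\|\nabla\Phi_\lambda(\tau w)\|\lesssim|\tau|^3$. The claims follow. $\Box$

The growth estimate passes to the convex problem (1).

**Corollary 4.1.** For almost every $y$ and every $\lambda>0$, on each bounded set of matrices,

$${\rm dist}(X,\arg\min\Psi_\lambda)^4\lesssim\Psi_\lambda(X)-\min\Psi_\lambda .$$

**Proof:** Take $r=\min(n,m)$ and $y\in\mathcal Y_r$. We have $\Phi_\lambda(U,V)\ge\Psi_\lambda(UV^{\mathsf T})$, with equality for the balanced factors of $X$ obtained from its SVD. So the two problems have the same minimum value, and minimizers of $\Phi_\lambda$ map to minimizers of $\Psi_\lambda$. By Theorem 4.1(iii) and compactness, $\Phi_\lambda$ grows quartically away from its global minimizers on bounded sets. Apply this to the balanced factors of $X$, and use that $(U,V)\mapsto UV^{\mathsf T}$ is Lipschitz on bounded sets. $\Box$

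**Remark 4.1.** The power $4$ is needed here too, by a variant of an example of Zhou and So [22]. Let $\mathcal A(X)=(X_{11},X_{22})$ on $\mathbb R^{2\times2}$, and let $y_1>y_2=\lambda>0$. With $a=y_1-y_2$, up to a constant,

$$\Psi_\lambda(X)=\tfrac12(X_{11}-a)^2+\tfrac12X_{22}^2+\lambda(\|X\|_*-{\rm tr}\,X).$$

The unique minimizer is ${\rm Diag}(a,0)$. At $X=a^{-1}(a,\tau)^{\mathsf T}(a,\tau)$, the distance to it is at least $|\tau|$, while the gap is $\tau^4/(2a^2)$.

### 4.2 Noiseless setting

For special observations the exponent can be arbitrarily close to $1$, even at a global minimizer and on a whole interval of $\lambda$.

**Example 4.1.** Let $m=n\ge3$, let $r\ge1$, and index rows and columns by $0,\dots,n-1$. Let $A_1=I$. Let $A_2$ and $A_3$ have ones where $i+j=n-1$ and where $i+j=n$, respectively, and zeros elsewhere. Put $\mathcal A(X)=(\langle A_l,X\rangle)_{l=1}^3$, $M^*=e_0e_0^{\mathsf T}$ and $y=\mathcal A(M^*)=(1,0,0)$. For $\lambda\in(0,1)$, up to a constant,

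$$\Phi_\lambda=\tfrac12\big(\langle U,V\rangle-1+\lambda\big)^2+\tfrac\lambda2\|U-V\|_F^2+\tfrac12\langle A_2,UV^{\mathsf T}\rangle^2+\tfrac12\langle A_3,UV^{\mathsf T}\rangle^2 .$$

So $U=V=\sqrt{1-\lambda}\,[e_0\ \ 0]$ is a global minimizer. Put

$$a=(1,\tau,\dots,\tau^{n-2},\beta\tau^{n-1})^{\mathsf T},\qquad 2\beta=3-n-(1+\tau^2)^{-1}.$$

Counting terms gives

$$a^{\mathsf T}A_3a=(n-3+2\beta)\tau^n=-\frac{\tau^n}{1+\tau^2},\qquad a^{\mathsf T}A_2a=(n-2+2\beta)\tau^{n-1}=-\tau\,a^{\mathsf T}A_3a .$$

In addition, $(A_3-\tau A_2)a=(-\beta\tau^n,(\beta-1)\tau^{n-1},0,\dots,0)^{\mathsf T}$.

Let $u=\sqrt{1-\lambda}\,a/\|a\|$ and $U=V=[u\ \ 0]$. The first two terms of $\Phi_\lambda$ vanish there, together with their gradients. As $\tau\to0$,

$$\Phi_\lambda-\min\Phi_\lambda\asymp\tau^{2n},\qquad\|\nabla\Phi_\lambda\|=\sqrt2\,|u^{\mathsf T}A_3u|\,\|(A_3-\tau A_2)u\|\lesssim|\tau|^{2n-1}.$$

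Hence, for every $\lambda\in(0,1)$, no exponent below $1-\frac1{2n}$ is valid at this minimizer.

**Remark 4.2.** **(i)** The points $y/\lambda$ in this example fill a half-line in $\mathbb R^3$. So the dimension $p-2$ in Theorem 3.1 cannot be lowered.

**(ii)** A failure of the exponent $1/2$ on an interval of $\lambda$, at a saddle point under full sampling, is asserted in [20, Example 4.1]. Along the sequence used there, the terms of order $k^{-4}$ in the objective gap cancel. The gap is $O(k^{-8})$, which is the order of the squared gradient, so that sequence does not show a failure.

## 5 Convergence rate of alternating minimization

Consider a sequence $w^k=(U^k,V^k)$ that satisfies, for some $c_1,c_2>0$,

$$\Phi_\lambda(w^{k+1})+c_1\|w^{k+1}-w^k\|^2\le\Phi_\lambda(w^k),\qquad\|\nabla\Phi_\lambda(w^{k+1})\|\le c_2\|w^{k+1}-w^k\|.\tag{15}$$

Such a sequence is bounded, since $\Phi_\lambda$ is coercive. Gradient descent with a sufficiently small constant step satisfies (15). So does alternating minimization,

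$$U^{k+1}=\arg\min_U\Phi_\lambda(U,V^k),\qquad V^{k+1}=\arg\min_V\Phi_\lambda(U^{k+1},V),$$

from any starting point. Indeed, each subproblem is $\lambda$-strongly convex, which gives $c_1=\lambda/2$. The second inequality follows from the two optimality conditions and the Lipschitz continuity of $\nabla\Phi_\lambda$ on bounded sets.

**Corollary 5.1.** Let $y\in\mathcal Y_r$ and $\lambda>0$. Every sequence satisfying (15) converges to a critical point $\bar w$, with

$$\Phi_\lambda(w^k)-\Phi_\lambda(\bar w)=O(k^{-2}),\qquad\|w^k-\bar w\|=O(k^{-1/2}).$$

For all but finitely many $\lambda$, the convergence is R-linear.

**Proof:** A bounded sequence satisfying (15) for a polynomial converges to a critical point [2, Theorem 2.9]. By [10, Theorem 4], an exponent $\theta\in(1/2,1)$ at the limit gives the rate $O(k^{-1/(2\theta-1)})$ for the values and $O(k^{-(1-\theta)/(2\theta-1)})$ for the iterates, while $\theta=1/2$ gives R-linear rates. Apply Theorems 4.1(i) and 3.2(ii). $\Box$

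**Remark 5.1.** Both rates are attained. For $\Phi_1(u,v)=\frac12(uv-1)^2+\frac12(u^2+v^2)$, each half-step of alternating minimization is the map $x\mapsto x/(1+x^2)$. It increases $x^{-2}$ by $2+x^2$. So, from $v^0>0$, we have $u^k\asymp v^k\asymp k^{-1/2}$, and the objective gap is at least $\frac12(u^kv^k)^2\asymp k^{-2}$.

## 6 Conclusion

For an arbitrary sampling operator and almost every observation, we have classified the critical points of (2) along the whole regularization path. The resulting exponents are $1/2$, $2/3$ and $3/4$, and only the first and last occur at local minimizers. The constants in our inequalities are not explicit and depend on $\lambda$. The results also do not say which critical point an algorithm reaches. It remains to determine which entries of (12) occur for a prescribed pattern in matrix completion, and whether the list persists for other losses.

## Appendix A: The proof of Lemma 2.1

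**(i)** The complex case is in [11]. The argument below uses a device of Tougeron [12]. Suppose that

$$F-F(\bar x)=G(a)+\kappa(b)=\widetilde G(\tilde a)+\tilde\kappa(\tilde b)$$

are two splittings. The manifolds $\{b=0\}$ and $\{\tilde b=0\}$ both have tangent space $\ker\nabla^2F(\bar x)$. So the second is a graph $b=\phi(a)$, and in the coordinates $a$ on it, $\widetilde G$ equals $G(a)+\kappa(\phi(a))$.

The vector fields $\partial/\partial\tilde b_i$ annihilate $F$ on this graph, and at $\bar x$ they span a complement of the kernel. Writing them in the coordinates $(a,b)$ gives

$$B_1(a)\nabla G(a)+B_2(a)\nabla\kappa(\phi(a))=0$$

for analytic matrices $B_1,B_2$ with $B_2(0)$ invertible. Since $\nabla\kappa$ is linear and invertible, $\kappa(\phi(a))=\nabla G(a)^{\mathsf T}B(a)\nabla G(a)$ for an analytic matrix $B$.

By Taylor's formula, $G(a+h)=G(a)+\nabla G(a)^{\mathsf T}h+h^{\mathsf T}\Gamma(a,h)h$ with $\Gamma$ analytic and $\Gamma(0,0)=0$. Consider the matrix equation

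$$X+X^{\mathsf T}\Gamma\big(a,X\nabla G(a)\big)X=B(a).$$

At $a=0$ its left side is $X$, so the implicit function theorem gives an analytic solution $X(a)$. Then

$$G\big(a+X(a)\nabla G(a)\big)=G(a)+\kappa(\phi(a)).$$

The map $a\mapsto a+X(a)\nabla G(a)$ has derivative $I$ at the origin, so it is the required change of coordinates.

**(ii)** By the Morse lemma with parameters, $F=F(\iota(a))+\kappa(\tilde b)$ in suitable coordinates $(a,\tilde b)$, with $\kappa$ nondegenerate. So the cores agree by part (i). The Hessian of $F\circ\iota$ is the Schur complement of $\nabla^2_{bb}F$ in $\nabla^2F$, and $b'=-(\nabla^2_{bb}F)^{-1}\nabla^2_{ba}F$. This gives the isomorphism of kernels. Finally, at the critical point,

$$D^3(F\circ\iota)[k,k,k]=D^3F[\iota'k,\iota'k,\iota'k]+3\nabla^2F\big[\iota'k,\iota''[k,k]\big],$$

and the last term vanishes for $k$ in the kernel. For a change of coordinates, the Hessians are congruent and the same formula applies. $\Box$

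## Appendix B: The proof of Lemma 3.3

If $d=1$, then $P$ is a quadratic form and all its critical points have zero core. Let $d\ge2$ and fix a basis of $N$. At a critical point $e$ of $P$, a nontrivial linear combination of the gradients $\nabla P_i(e)$ vanishes. After relabeling and taking a finite union, it suffices to treat those $e$ for which

$$\nabla P_d(e)+\sum_{i<d}a_i\nabla P_i(e)=0\quad\text{for some }a\in\mathbb R^{d-1}.\tag{16}$$

Put $\widehat P=(P_1,\dots,P_{d-1})$. For $b\in\mathbb R^{d-1}$, consider the Lagrangian

$$\ell_b(a,e)=P_d(e)+\langle a,\widehat P(e)-b\rangle .$$

It has the form (4) with $\mu=0$, $z=a$, $y=-b$ and $Q=-\widehat P$. By Lemma 3.2(ii) and (S3), there is a semialgebraic set $\Omega\subset\mathbb R^{d-1}$ of dimension at most $d-2$ such that, for $b\notin\Omega$, all critical points of $\ell_b$ have zero core and $b$ is a regular value of $\widehat P$.

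Let $(a,e)$ satisfy (16) and put $b=\widehat P(e)$. Then $(a,e)$ is a critical point of $\ell_b$ with critical value $P_d(e)$. Suppose that $b\notin\Omega$. Then condition (a) of Definition 3.1 holds, and we can choose coordinates $(u,v)$ near $e$ with $u=\widehat P-b$. In them,

$$\ell_b=P_d(u,v)+\langle a,u\rangle .$$

The Hessian in $(a,u)$ is nonsingular, and eliminating these variables leaves $P_d(0,v)$. By Lemma 2.1, this function has zero core. So $e$ is a generalized fold.

The values to be estimated therefore lie in

$$\{(b,c)\mid b\in\Omega,\ c\text{ is a critical value of }\ell_b\}.$$

This set is semialgebraic, and its fibers over $\Omega$ are finite by (S3). By (S2), its dimension is at most $d-2$. $\Box$
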